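\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}

\title{The Price of a Single Fitted Curve in Differential Equation Regression with Sparse Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximately correct differential equation can carry a regression estimate across gaps in the design. The fitted curve is then used in many ways, which need not be known when it is fitted. We determine how close one curve can come to being optimal for all of them. The model is a known Lipschitz scalar first order equation, linear or not, which holds to within a known tolerance. The design is fixed and arbitrary, and the errors are independent Gaussian with known variance. We construct one estimator whose $L^p(\nu)$ risk is within a factor $C_p\log n/\log\log n$ of the minimax risk, for every finite $p$ and every measure $\nu$. The constant depends only on $p$. If the loss is confined to $m$ gaps of the design, $n$ can be replaced by $m$, so the factor is bounded for one gap. The order is exact: for every design with $n$ distinct points, $n$ large, there is a smooth equation for which no estimator does better. We also construct a simultaneous confidence band whose width, at a fixed confidence level, is within a factor $C\log n$ of the minimax risk in all these norms. This order is also exact in the worst case.
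\end{abstract}

\section{Introduction}

A smoother has little to work with inside a gap in the design. Ge and Braun \cite{GB24} proposed supplying the missing information from a first order differential equation that is thought to hold at least roughly. Their kernel estimator has one local parameter and produces one curve. They judge that curve in several ways: by its bias and variance at a point, by its errors at the design points, and by its errors at observation times deleted from a tumour growth record. They find that the best version of the method depends on how nearly the equation holds.

Two questions follow. Given a nonlinear equation, a bound on its error and an irregular design, how can one obtain nearly all the accuracy that they allow? And can one fitted curve do so whichever measure of error is later applied to it? This paper answers both for integrated losses, in finite samples.

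\subsection{The Approximate Differential Equation Model}

We observe
\begin{equation}\label{model}
y_i=g(x_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
at fixed points $x_i\in[a,b]$. The errors are independent $N(0,\sigma^2)$ with $\sigma$ known. The curve belongs to
\[
\G=\bigl\{g\text{ absolutely continuous}:\ |g'(x)-F(x,g(x))|\le\delta(x,g(x))\text{ for almost all }x\bigr\}.
\]
The functions $F$ and $\delta\ge0$ are known, continuous on $[a,b]\times\R$, and Lipschitz in the second argument uniformly in the first. No bound below involves the Lipschitz constants. The case $\delta=0$ is the exact model. The damped curves $e^{x-\lambda_2x^2}$ on $[0,1]$ studied in \cite{GB24} are covered by $F(x,v)=v$ and $\delta(x,v)=2\lambda_2|v|$. For nonlinear $F$ the class is usually not convex.

\subsection{Sparse Design and the Choice of Loss}

Let $\nu$ be a finite measure describing where the curve will be used, and let $\|\cdot\|_{p,\nu}$ be the $L^p(\nu)$ norm. For $1\le p<\infty$ put
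\[
r_{p,\nu}(\hat g)=\sup_{g\in\G}\bigl(\E_g\|\hat g-g\|_{p,\nu}^p\bigr)^{1/p},
\qquad R_{p,\nu}=\inf_{\hat g}r_{p,\nu}(\hat g).
\]
For $p=\infty$ use $\E_g\|\hat g-g\|_{\infty,\nu}$. Estimators may be randomized. The benchmark $R_{p,\nu}$ allows a different estimator for each loss.

A set $X\subset[a,b]$ \emph{has $m$ pieces} if it is a union of $m$ closed intervals, possibly single points, with no design point in their interiors. The whole of $[a,b]$ has at most $n+1$ pieces. The gap between days 28 and 42 in the tumour example of \cite{GB24} has one. Write
\[
\bar m=m+15,\qquad \ell(m)=\frac{\log\bar m}{\log\log\bar m}.
\]
Theorem \ref{thm:fit} gives one estimator with $r_{p,\nu}(\hat g)\le C_p\,\ell(m)R_{p,\nu}$ for all $p<\infty$ and all $\nu$ on $X$. Theorem \ref{thm:band} gives a band of level $1-\alpha$ with width at most $C\log(2m/\alpha)R_{p,\nu}$. Theorem \ref{thm:sharp} shows that neither order in $m$ can be improved uniformly over equations. Thus knowing in advance where the curve will be used can reduce the risk by a factor of order $\log n/\log\log n$, and never by more.

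\subsection{Earlier Work}

Differential equations have been combined with splines \cite{Ramsay} and with local polynomials \cite{DingWu}. The method of \cite{GB24} has since been studied for misspecified exponential models \cite{GB26a}. It has also been extended to general nonlinear equations \cite{GB26b}, where asymptotic bias and variance are obtained for an exact equation and a positive design density. Covering numbers of classes of solutions are treated in \cite{ZM}.

The closest minimax results for imperfect equations are those of Doum\`eche \cite{Dou} and Gogolashvili \cite{Gog}. They treat partial differential operators, which we do not. Their matching bounds concern linear equations, regular random designs and squared error under the design distribution.

For one linear functional over a convex class, the minimax risk is given by a modulus of continuity \cite{DL,Don}; finite unions of convex classes are covered by \cite{CL}. For smoothness classes, estimators that follow the local design density are analysed in \cite{Gai,SZ}, and \cite{SZ} applies them to losses under another distribution. Bands under shape restrictions are constructed in \cite{Dum}. These results do not cover the nonconvex classes $\G$ on arbitrary designs.

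Several of our tools are classical: estimators built from tests \cite{Bir}, the hypercube lower bound \cite{Ass}, Lepski's comparison of estimates \cite{Lep}, the splitting of Gaussian data by added noise \cite{Nem}, and the second moment method for a signal hidden in a tree \cite{ACHZ}. The main new steps are a counting inequality for strips of approximate solutions (Lemma \ref{lem:layers}) and a zigzag construction that reduces the number of tests needed at each point to a power of $\log m$.

Section 2 describes the method, and Section 3 proves the upper bounds. Section 4 compares single estimates with estimates tailored to the loss and proves the lower bounds. Section 5 is a short discussion.

\section{Proposed Method}

We rescale the response so that $\sigma=1$. The letters $C,c$ denote positive absolute constants, and $C_p,c_p$ depend only on $p$.

\subsection{The Order Induced by the Equation}

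Put $F_\pm=F\pm\delta$. Through each point $z=(x,v)$ pass one solution of $u'=F_+(\cdot,u)$ and one of $u'=F_-(\cdot,u)$. Let $\xi(z)$ and $\zeta(z)$ be their respective values at $a$. Let $U_z$ be the maximum of the two solutions and $L_z$ their minimum. Thus $U_z$ follows $F_+$ to the right of $x$ and $F_-$ to the left, and $L_z$ does the opposite. Both belong to $\G$ and depend continuously on $z$. Their values at any fixed abscissa are increasing bijections of $v\in\R$.

The comparison theorem for scalar equations gives, for $g\in\G$,
\begin{equation}\label{comp}
g(x)\le v\ \Rightarrow\ g\le U_z,\qquad g(x)\ge v\ \Rightarrow\ g\ge L_z,
\end{equation}
and likewise with strict inequalities.

Two members of $\G$ can be joined at a point where they agree. Their maximum and minimum also lie in $\G$, since their derivatives agree almost everywhere on the set where their values agree. A bounded family in $\G$ is equicontinuous, and $\G$ is closed under uniform limits. Hence the supremum and infimum of such a family lie in $\G$.

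For $z=(x,v)$ and $z'=(x',v')$ write $z\preceq z'$ if $\xi(z)\le\xi(z')$ and $\zeta(z)\le\zeta(z')$. This is equivalent to $v'\ge U_z(x')$, and to $v\le L_{z'}(x)$. By \eqref{comp}, a point preceding a point below $g$ is below $g$, and a point following a point above $g$ is above $g$. (``Above'' and ``below'' allow equality unless stated otherwise.)

A \emph{box} is a set $\{\xi_1\le\xi\le\xi_2,\ \zeta_1\le\zeta\le\zeta_2\}$. The order interval $[z,z']$ is the box of points above $U_z$ and below $L_{z'}$. A set is \emph{order convex} if it contains $[z,z']$ whenever it contains $z$ and $z'$.

\subsection{Kernel Scores}

For a function $u$ write $\|u\|^2=\sum_iu(x_i)^2$. For a bounded set $E\subset[a,b]\times\R$ with measurable vertical sections $E_x$, of length $|E|_x$, define
\[
\|E\|^2=\sum_{i=1}^n|E|_{x_i}^2,\qquad S(E)=\sum_{i=1}^n\int_{E_{x_i}}(y_i-v)\,dv .
\]
We call these the squared \emph{size} and the \emph{score} of $E$. Size is subadditive. On disjoint sets, squared size is superadditive and the score is additive. The size of a box is continuous in its four limits.

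If $E$ lies above the true curve, then $S(E)$ is Gaussian with mean at most $-\|E\|^2/2$. So, even if the error variance is doubled,
\begin{equation}\label{test}
\begin{aligned}
\Prob_g\{S(E)\ge0\}&\le e^{-\|E\|^2/16}&&\text{if $E$ is above $g$},\\
\Prob_g\{S(E)\le0\}&\le e^{-\|E\|^2/16}&&\text{if $E$ is below $g$}.
\end{aligned}
\end{equation}

Scores are kernel estimating functions. For example, take $F(x,v)=\lambda v$, a constant $\delta$, and the box between $(x_0,t-\eta/2)$ and $(x_0,t+\eta/2)$. With $d_i=x_i-x_0$, its score vanishes at
\[
t=\frac{\sum_iW_ie^{\lambda d_i}y_i}{\sum_iW_ie^{2\lambda d_i}},\qquad
W_i=\Bigl(\eta-2\delta\,\frac{|1-e^{-\lambda d_i}|}{|\lambda|}\Bigr)_+ .
\]
This is the DE1-$k$ estimator of \cite{GB24} with $k=\infty$ and a kernel determined by the equation. We shall also use boxes whose two corners have different abscissae.

\subsection{A Confidence Band}

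Fix $K\ge16$ and two abscissae $c,c'$. The size $d(u,v)=\|[(c,u),(c',v)]\|$ is continuous, nonincreasing in $u$ and nondecreasing in $v$. In either argument it takes every value in $[0,\infty)$. We can therefore choose increasing sequences $u_k,v_k$, $k\in\mathbb Z$, with
\[
d(u_k,v_k)=2\sqrt K,\qquad d(u_{k+1},v_k)=\sqrt K.
\]
Put
\[
A_k=[(c,u_{k+1}),(c',v_k)],\qquad E_k=[(c,u_{k+1}),(c',v_{k+1})]\setminus A_k.
\]
Define $Q_0=0$ and $Q_{k+1}-Q_k=S(E_k)$, and let $\hat k$ maximize $Q_k$. Put $k^*=\hat k+1$ if $S(A_{\hat k})>0$, and $k^*=\hat k$ otherwise. Set
\[
\hat u_{cc'}=u_{k^*},\qquad \hat v_{cc'}=v_{k^*}.
\]

Now let $X$ have $m$ pieces, and take $K=16\log(24m^2/\alpha)$. Apply this rule to all ordered pairs of endpoints of the pieces, including $c=c'$, and put
\[
\mathcal C(\alpha)=\{f\in\G:\ f(c)\ge\hat u_{cc'}\text{ and }f(c')\le\hat v_{cc'}\text{ for all }c,c'\}.
\]
If this set is nonempty, it has a least element $\underline g$ and a greatest element $\overline g$, and these form the band. If it is empty, take $\underline g=\overline g=0$. The set $\mathcal C(\alpha)$ has only countably many possible values, so any choice made as a function of it is measurable.

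\subsection{The Fitted Curve}

Generate $e\sim N(0,I_n)$ independently of the data. Then $y'=y+e$ and $y''=y-e$ are independent samples from \eqref{model} with variance $2$.

\paragraph{Step 1: a strip.}
From $y'$ compute $\mathcal C_j=\mathcal C((2m)^{-j})$ for $j\ge1$, and let $K_j$ be the corresponding value of $K$. Let $\hat\jmath$ be the least $j$ such that $\mathcal C_j$ meets $\mathcal C_l$ for every $l\ge j$. Put $D=17K_{\hat\jmath}$. Lemma \ref{lem:strip} supplies curves $G<H$ in $\G$ that enclose $\mathcal C_{\hat\jmath}$ on $X$ and satisfy $\|[z,z']\|^2\le D$ for all $z,z'$ between them.

\paragraph{Step 2: a zigzag.}
Start at $(a,G(a))$. Follow $F_+$ until $H$ is reached, then $F_-$ until $G$ is reached, and continue alternately up to $b$. There are finitely many legs, because slopes are bounded and $\min(H-G)>0$. The result is a curve $f\in\G$ with $G\le f\le H$.

The contacts of $f$ with $H$ cut $[a,b]$ into intervals. On each of them $f=U_w$ for a point $w$ of its graph, namely the contact with $G$, or $(b,f(b))$ if there is none. Write $w(x)$ for the point belonging to the first such interval that contains $x$.

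\paragraph{Step 3: local tests.}
For $x\in X$ consider $B_x=[w(x),(x,H(x))]$, which has squared size at most $D$. Sweep through its $\xi$-range, making a cut whenever the part of $B_x$ passed since the last cut first has size $1$. Do the same for its $\zeta$-range. By superadditivity there are at most $D+2$ cuts in each coordinate, counting the ends. They determine at most $(D+2)^4$ \emph{grid boxes}.

Put $\kappa=(\log\bar m)^{1/4}$. Call a grid box \emph{negative} if its size is at least $\kappa$ and its score, computed from $y''$, is negative. Let $g^+(x)$ be the least $v\in[f(x),H(x)]$ for which some negative grid box has $\xi_2\le\xi(x,v)$ and $\zeta_2\le\zeta(x,v)$. If there is no such $v$, put $g^+(x)=H(x)$.

Define $g^-(x)\in[G(x),f(x)]$ by the reflected rule, which uses the contacts of $f$ with $G$ and boxes with positive scores. The estimator is
\begin{equation}\label{est}
\hat g(x)=g^+(x)+g^-(x)-f(x).
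\end{equation}
It lies between $G$ and $H$, and it depends on neither $p$ nor $\nu$. The losses are convex, so averaging over $e$ removes the randomization without increasing any finite risk.

\section{Theoretical Properties}

Both theorems assume the model of Section 1.1 and a set $X$ with $m$ pieces.

\begin{theorem}\label{thm:fit}
For every $1\le p<\infty$ and every finite measure $\nu$ on $X$, the estimator \eqref{est} satisfies
\[
r_{p,\nu}(\hat g)\le C_p\,\ell(m)\,R_{p,\nu}.
\]
\end{theorem}

\begin{theorem}\label{thm:band}
Let $0<\alpha<1$. For every $g\in\G$, $\Prob_g(\underline g\le g\le\overline g)\ge1-\alpha$. Almost surely, for all $1\le p\le\infty$ and all finite measures $\nu$ on $X$,
\[
\|\overline g-\underline g\|_{p,\nu}\le C\log(2m/\alpha)\,R_{p,\nu}.
\]
\end{theorem}

We first identify sets whose width is a lower bound for the minimax risk. We then show that a set spanning only small boxes is covered by a few of them. Finally we show that the errors of our procedures lie in sets spanning only small boxes.

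\subsection{Thin Sets and the Minimax Risk}

Call a bounded order convex set $\Gamma$ \emph{thin} if, for each $z\in\Gamma$, both $\{o\in\Gamma:o\preceq z\}$ and $\{o\in\Gamma:o\succeq z\}$ have size at most $1$.

\begin{lemma}\label{lem:thin}
If $\Gamma$ is thin, then $x\mapsto|\Gamma|_x$ is continuous. Its $L^p(\nu)$ norm is at most $132R_{p,\nu}$ for all $1\le p\le\infty$ and all $\nu$.
\end{lemma}

\begin{proof}
Assume $\Gamma\ne\emptyset$. Put $g=\inf_{z\in\Gamma}U_z$ and $h=g\vee\sup_{z\in\Gamma}L_z$. Then $\Gamma$ lies in the closed strip between $g$ and $h$, and by order convexity it contains the open strip. Hence $|\Gamma|_x=h(x)-g(x)$. For $z$ in the closed strip,
\begin{equation}\label{cones}
\|(L_z-g)_+\|\le1,\qquad\|(h-U_z)_+\|\le1.
\end{equation}
Over an abscissa where $g<h$, this follows from thinness and continuity. Where $g=h$, both left sides vanish by \eqref{comp}.

Give design point $i$ the weight $(h-g)^2(x_i)$. By \eqref{cones}, no single abscissa carries weight more than $1$. We claim that if $[s,t]$ has weight more than $4$, then
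\begin{equation}\label{cross}
L_{(s,h(s))}\le g\text{ on }[t,b],\qquad L_{(t,h(t))}\le g\text{ on }[a,s].
\end{equation}
Put $z=(s,h(s))$ and $z'=(t,g(t))$, and suppose $L_z(t)>g(t)$. On $[s,t]$ both $L_z$ and $U_{z'}$ follow $F_-$, so $L_z>U_{z'}$ there. Then $h-g\le(h-U_{z'})_++(L_z-g)_+$ on $[s,t]$, and \eqref{cones} bounds the weight by $4$. This contradiction gives $L_z(t)\le g(t)$, and comparison extends the inequality to $[t,b]$. The second inequality is proved in the same way with $F_+$.

Put $s_0=a$, and let $s_{k+1}$ be the first point for which $(s_k,s_{k+1}]$ has weight more than $4$. This weight is at most $5$. Let $s_r$ be the last point obtained, and put $s_k=b$ for $k>r$ and $s_{-1}=a$. For $0\le k\le r$ define
\[
f_k=\begin{cases}
g\vee L_{(s_k,h(s_k))}&\text{on }[a,s_k],\\
h&\text{on }[s_k,s_{k+1}],\\
g\vee L_{(s_{k+1},h(s_{k+1}))}&\text{on }[s_{k+1},b].
\end{cases}
\]
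Then $f_k\in\G$ and $g\le f_k\le h$. By \eqref{cross}, $f_k-g$ vanishes outside $[s_{k-1},s_{k+2}]$, so $\|f_k-g\|^2\le16$. Also by \eqref{cross}, the sets $\{f_k>g\}$ are disjoint as $k$ runs through one residue class modulo $3$.

Fix such a class, take a uniformly random subset $A$ of it, and let the true curve be $g_A=g\vee\max_{k\in A}f_k$. For $k$ in the class and $x\in[s_k,s_{k+1}]$, the value $g_A(x)$ is $h(x)$ if $k\in A$ and $g(x)$ otherwise. Given the rest of $A$, the two mean vectors are at distance at most $4$. So every estimator $\tilde g$ satisfies
\[
\E|\tilde g(x)-g_A(x)|\ge\Phi(-2)\,(h-g)(x),
\]
where $\Phi$ is the standard normal distribution function. By Jensen's inequality, $R_{p,\nu}$ is at least $\Phi(-2)$ times the norm of $h-g$ restricted to these intervals. Add over the three classes and use $3/\Phi(-2)<132$.
\end{proof}

\subsection{Sets That Span Only Small Boxes}

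\begin{lemma}\label{lem:layers}
Let $E\subset X\times\R$ be bounded, with $\|[z,z']\|^2\le D$ for all $z,z'\in E$. Let $T$ be a positive integer with
\begin{equation}\label{T}
(T/D)^T>2m.
\end{equation}
Then there is a continuous function $\phi\ge0$ with $\operatorname{diam}E_x\le\phi(x)$ for all $x$, and $\|\phi\|_{p,\nu}\le264\,T R_{p,\nu}$ for all $1\le p\le\infty$ and all $\nu$.
\end{lemma}

\begin{proof}
We may assume that $E$ is nonempty and, by continuity, compact. Let $\Sigma$ be the set of points strictly above $G_0=\min_{z\in E}U_z$ and strictly below $\max_{z\in E}L_z$. It is order convex, and $\phi(x)=|\Sigma|_x$ is continuous and at least $\operatorname{diam}E_x$. By Lemma \ref{lem:thin}, it suffices to divide $\Sigma$ into at most $2T$ thin sets.

\emph{A few lowest points.}
Over each piece of $X$ on which $E$ is nonempty, choose a point of $E$ with least $\xi$ and one with least $\zeta$. Let $E_0$ be the set of these points, so $|E_0|\le2m$. Each design point lies weakly to the right or weakly to the left of each piece. For $z$ over that piece, $U_z(x_i)$ is accordingly an increasing function of $\xi(z)$ or of $\zeta(z)$. Hence
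\begin{equation}\label{gen}
G_0(x_i)=\min_{w\in E_0}U_w(x_i)\quad\text{for every }i.
\end{equation}

\emph{Layers.}
Put $\Sigma_0=\emptyset$, and recursively
\[
V_t(z)=\{o\in\Sigma\setminus\Sigma_t:o\preceq z\},\qquad
\Sigma_{t+1}=\{z\in\Sigma:\|V_t(z)\|\le1\}.
\]
These sets increase with $t$ and are closed downwards within $\Sigma$. Let $\Lambda_t=\Sigma_{t+1}\setminus\Sigma_t$, and put
\[
a_t(z,i)=|\{o\in\Lambda_t:o\preceq z\}|_{x_i}^2 .
\]
Both $\|V_t(z)\|$ and $a_t(z,i)$ are continuous in $z$. We claim that
\begin{equation}\label{branch}
\sum_ia_t(z,i)\ge1\quad\text{for $z$ in the closure of }\Sigma\setminus\Sigma_{t+1}.
\end{equation}
Take $z\in\Sigma\setminus\Sigma_{t+1}$ and move it vertically down to the graph of $G_0$. The size of $V_t$ falls from more than $1$ to $0$, so it equals $1$ at some $z_1\in\Sigma$ with $z_1\preceq z$. Then $z_1\in\Sigma_{t+1}$, and so $V_t(z_1)\subset\Lambda_t$. This proves \eqref{branch} at $z$. Continuity extends it to the closure.

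\emph{Counting chains.}
Suppose that some $z\in\Sigma$ is not in $\Sigma_T$. When $\Lambda_t$ has a nonempty section at $x_i$, let $o_{t,i}$ be the lowest point of the closure of that section. It lies in the closure of $\Sigma\setminus\Sigma_t$. Applying \eqref{branch} repeatedly gives
\[
\sum_{i_0,\dots,i_{T-1}}a_{T-1}(z,i_{T-1})\prod_{t=0}^{T-2}a_t(o_{t+1,i_{t+1}},i_t)\ge1,
\]
where the sum is over indices with nonempty sections. By \eqref{gen}, each nonzero term yields a chain
\[
w\preceq o_{0,i_0}\preceq\dots\preceq o_{T-1,i_{T-1}}\preceq z\quad\text{for some }w\in E_0.
\]
The section measured by its factor with index $t$ then lies in $\Lambda_t\cap[w,z]$. Therefore
\[
1\le\sum_{w\in E_0}\prod_{t=0}^{T-1}\|\Lambda_t\cap[w,z]\|^2.
\]
Since $z$ precedes a point of $E$, we have $\sum_t\|\Lambda_t\cap[w,z]\|^2\le\|[w,z]\|^2\le D$. The arithmetic--geometric mean inequality now gives $1\le2m(D/T)^T$, contrary to \eqref{T}. Thus $\Sigma_T=\Sigma$.

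\emph{Combining the two directions.}
Put $\rho^-=t$ on $\Lambda_t$. This function on $\Sigma$ preserves order, takes values in $\{0,\dots,T-1\}$, and satisfies
\[
\|\{o\in\Sigma:o\preceq z,\ \rho^-(o)=\rho^-(z)\}\|\le1.
\]
The reflected argument gives an order reversing function $\rho^+$ with the same range and the same bound for $o\succeq z$. The difference $\rho=\rho^--\rho^+$ preserves order and takes fewer than $2T$ values. Comparable points with equal $\rho$ have equal $\rho^-$ and equal $\rho^+$. Hence every level set of $\rho$ is thin.
\end{proof}

We use two choices of $T$.
\begin{itemize}
\item[(i)] Any integer $T>\max\{eD,\log(2m)\}$ satisfies \eqref{T}.
\item[(ii)] If $D\le25(\log\bar m)^{1/2}$, then $T=\lceil100\,\ell(m)\rceil$ satisfies \eqref{T}. Indeed $\log\log\bar m\le4(\log\bar m)^{1/4}$ gives $T/D\ge(\log\bar m)^{1/4}$, so $T\log(T/D)\ge25\log\bar m$.
\end{itemize}

\subsection{Coverage and Width of the Band}

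\begin{lemma}\label{lem:pair}
If the error variance is at most $2$, then for every $g\in\G$,
\[
\Prob_g\{\hat u_{cc'}\le g(c)\text{ and }g(c')\le\hat v_{cc'}\}\ge1-6e^{-K/16}.
\]
\end{lemma}

\begin{proof}
The set $E_k$ lies strictly above $L_{(c',v_k)}$ and below $L_{(c',v_{k+1})}$, so these sets are disjoint. Each has size at least $\sqrt K$, by subadditivity. It follows that $v_k\to\pm\infty$ as $k\to\pm\infty$. Since $d(u_k,v_k)$ is a positive constant, the same holds for $u_k$.

Let $k_1$ be the largest $k$ with $u_k\le g(c)$, and $k_0$ the smallest with $v_k\ge g(c')$. For $k\ge k_1$, both $A_k$ and $E_k$ are above $g$. The set $A_k$ is below $g$ for $k\le k_0-1$, and $E_k$ is below $g$ for $k\le k_0-2$. As $A_{k_1}$ has positive size, it cannot be both above and below $g$. So $k_0\le k_1$.

A union of $j$ of the sets $E_k$ has squared size at least $jK$. By \eqref{test}, each of the events $Q_{k_1+j}\ge Q_{k_1}$ and $Q_{k_0-1-j}\ge Q_{k_0-1}$ has probability at most $e^{-jK/16}$. Thus a maximizer exists almost surely, and $k_0-1\le\hat k\le k_1$ except with probability $4e^{-K/16}$.

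Also $S(A_{k_1})<0<S(A_{k_0-1})$ except with probability $2e^{-K/16}$. When both statements hold, $k_0\le k^*\le k_1$, which is the required event.
\end{proof}

\begin{lemma}\label{lem:strip}
If $\mathcal C(\alpha)\ne\emptyset$, there are $G<H$ in $\G$ such that $G\le\underline g\le\overline g\le H$ on $X$, and $\|[z,z']\|^2\le17K$ for all $z,z'$ in the closed strip between $G$ and $H$. Moreover $\|H-G\|_{p,\nu}\le CK R_{p,\nu}$ for all $1\le p\le\infty$ and all $\nu$ on $X$.
\end{lemma}

\begin{proof}
Let $E$ be the part of the closed band over $X$. Take $z\in E$ over a piece $[c_1,c_2]$. Since $U_z\ge\underline g$, we have $U_z\ge U_{(c_2,\underline g(c_2))}$ on $[c_2,b]$ and $U_z\ge U_{(c_1,\underline g(c_1))}$ on $[a,c_1]$. These two ranges contain all the design points. For $z'\in E$ there are corresponding upper bounds on $L_{z'}$ in terms of $\overline g$.

So the design splits into at most four groups, and on each group the sections of $[z,z']$ lie in those of one box $[(c,\hat u_{cc'}),(c',\hat v_{cc'})]$. Each such box has squared size $4K$. Hence $\|[z,z']\|^2\le16K$ on $E$.

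Put $G=\min_{z\in E}U_z$ and $H_0=G\vee\max_{z\in E}L_z$. These curves enclose $E$. Let $z,z'$ lie between them. Then $z$ follows a point of $E$. Either $z'$ precedes a point of $E$, or it is on the graph of $G$, in which case $L_{z'}\le G\le U_z$. In both cases $\|[z,z']\|^2\le16K$.

Write $H_0'=F(x,H_0)+\gamma(x)\delta(x,H_0)$ with $|\gamma|\le1$ measurable. Let $H$ solve this same equation from a slightly larger initial value. Then $H\in\G$ and $H>H_0$. By uniform continuity of box sizes, the bound $17K$ holds if the increase is small enough.

For the last assertion, apply Lemma \ref{lem:layers} with choice (i) to the part of the strip over $X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:band}]
There are at most $4m^2$ pairs of endpoints. By Lemma \ref{lem:pair}, $\Prob_g\{g\notin\mathcal C(\alpha)\}\le24m^2e^{-K/16}=\alpha$. Lemma \ref{lem:strip} bounds the width.
\end{proof}

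The band also gives an estimator for the case in which the accuracy of the equation is unknown.

\begin{corollary}
Let $\delta_1\le\delta_2\le\cdots$ be tolerances as in Section 1.1, with classes $\G^{(j)}$ and minimax risks $R^{(j)}_{p,\nu}$. Given $\alpha$, there is one estimator $\check g$ with the following property. For every $j$ and every $g\in\G^{(j)}$, with probability at least $1-\alpha$,
\[
\|\check g-g\|_{p,\nu}\le C\log(2mj/\alpha)\,R^{(j)}_{p,\nu}\quad\text{for all }1\le p\le\infty\text{ and all }\nu\text{ on }X.
\]
\end{corollary}

\begin{proof}
Form the band for $\G^{(l)}$ with error probability $\alpha/(2l^2)$. At each $x$, intersect the bands with $l\ge k$ for the least $k$ that gives a nonempty set, and take the midpoint. If $g\in\G^{(j)}$, then with probability at least $1-\alpha$ all bands with $l\ge j$ contain $g$. On this event both $g$ and $\check g$ lie in band $j$.
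\end{proof}

\subsection{Risk of the Fitted Curve}

\begin{proof}[Proof of Theorem \ref{thm:fit}]
Fix $g\in\G$ and write $R=R_{p,\nu}$. Let $J$ be the least $j$ such that $g\in\mathcal C_l$ for all $l\ge j$. Then $\Prob(J>j)\le2(2m)^{-j}$ and $\hat\jmath\le J$.

The sets $\mathcal C_{\hat\jmath}$ and $\mathcal C_J$ share a curve, and $K_j\le Cj\log\bar m$. Lemma \ref{lem:strip} therefore gives $\|\hat g-g\|_{p,\nu}\le CJR\log\bar m$. Hence
\[
\E\bigl[\|\hat g-g\|_{p,\nu}^p\,1\{J>1\}\bigr]\le C_p\,m^{-1}(\log\bar m)^pR^p\le C_pR^p.
\]
Now condition on a value of $y'$ with $J=1$. Then $D\le C\log\bar m$, and $G\le g\le H$ on $X$.

\emph{The role of the zigzag.}
Let $z=(x,v)$ with $v\le H(x)$. We claim that
\begin{equation}\label{zig}
o\preceq z\ \text{ and $o$ strictly above $f$}\quad\Longrightarrow\quad w(x)\preceq o.
\end{equation}
Let $[s,t]$ be the interval of Step 2 that defines $w(x)$. If $t<b$, then $L_z(t)\le H(t)=f(t)$. Since $L_z$ follows $F_-$ beyond $t$, it stays below $f$ there. The same holds to the left of $s$. So $o$ lies over $[s,t]$, where $f=U_{w(x)}$. This proves \eqref{zig}.

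\emph{A set containing the error.}
Let $E^+$ consist of the points $z$ over $X$ that are strictly above $g\vee f$, are below $H$, and satisfy
\[
\|[o,z]\|\le\kappa+4\quad\text{for every $o$ strictly above }g\vee f.
\]
This set does not depend on $y''$. Boxes between its points have squared size at most $(\kappa+4)^2\le25(\log\bar m)^{1/2}$. Lemma \ref{lem:layers} with choice (ii) gives a function $\phi^+$ with
\[
\operatorname{diam}E^+_x\le\phi^+(x),\qquad\|\phi^+\|_{p,\nu}\le C\ell(m)R.
\]

Fix $x\in X$, and consider the grid boxes of $B_x$ with size at least $\kappa$. Let $\Omega_x$ be the event that those above $g$ have negative score and those below $g$ have positive score. By \eqref{test}, it fails with probability at most
\[
\pi=(D+2)^4e^{-\kappa^2/16}.
\]
We show that on $\Omega_x$,
\begin{equation}\label{err}
0\le g^+(x)-(g\vee f)(x)\le\phi^+(x).
\end{equation}
If $v\le g(x)$, a box whose points precede $(x,v)$ is below $g$, so it is not negative. This gives the first inequality.

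For the second, let $(g\vee f)(x)<v<g^+(x)$ and $z=(x,v)$. Suppose $\|[o,z]\|>\kappa+4$ for some $o$ strictly above $g\vee f$. By \eqref{zig}, the $\xi$- and $\zeta$-ranges of $[o,z]$ lie within those of $B_x$. Move each of its four limits inward to the nearest cut. Each move removes a set of size at most $1$, so a grid box of size at least $\kappa$ remains. It is above $g$, hence negative, and this forces $g^+(x)\le v$. The contradiction shows that $z\in E^+$, and \eqref{err} follows.

\emph{Conclusion.}
The reflected argument gives $0\le(g\wedge f)(x)-g^-(x)\le\phi^-(x)$ except with probability $\pi$, where $\|\phi^-\|_{p,\nu}\le C\ell(m)R$. Since $g=g\vee f+g\wedge f-f$,
\[
\E\bigl[|\hat g(x)-g(x)|^p\mid y'\bigr]\le(\phi^++\phi^-)^p(x)+2\pi\,(H-G)^p(x).
\]
Integrating against $\nu$ bounds the conditional mean loss by $\{C\ell(m)R\}^p+2\pi(CR\log\bar m)^p$. Finally,
\[
\pi(\log\bar m)^p\le C(\log\bar m)^{p+4}\exp\{-(\log\bar m)^{1/2}/16\}\le C_p. \qedhere
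\]
\end{proof}

\section{Comparison of Estimates}

We now compare an arbitrary single estimate, or an arbitrary band, with estimates tailored to the loss.

\begin{theorem}\label{thm:sharp}
There is an absolute $n_0$ such that the following holds for every design consisting of $n\ge n_0$ distinct points. In each part $F$ is infinitely differentiable and Lipschitz in its second argument, $\delta$ is a positive constant, $X$ has at most $n$ points, and $0<R_{p,\nu}<\infty$.
\begin{itemize}
\item[(a)] There are $F,\delta,X$ such that, for every estimator $\tilde g$, some probability measure $\nu$ on $X$ satisfies
\[
r_{p,\nu}(\tilde g)\ge c_p\,\ell(n)\,R_{p,\nu}\qquad\text{for all }1\le p<\infty.
\]
\item[(b)] There are $F,\delta,X$ and a probability measure $\nu$ on $X$ with the following property. If a band covers each $g\in\G$ on all of $X$ with probability at least $1/2$, then its width $W$ satisfies
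\[
\sup_{g\in\G}\E_g\|W\|_{p,\nu}\ge c_p(\log n)\,R_{p,\nu}\qquad\text{for all }1\le p<\infty.
\]
\end{itemize}
\end{theorem}

Together with Theorem \ref{thm:fit}, part (a) shows that for every such design and every $p<\infty$,
\[
c_p\frac{\log n}{\log\log n}\ \le\ \sup_{F,\delta}\ \inf_{\tilde g}\ \sup_{\nu}\ \frac{r_{p,\nu}(\tilde g)}{R_{p,\nu}}\ \le\ C_p\frac{\log n}{\log\log n},
\]
where $\nu$ ranges over probability measures on $[a,b]$ with $R_{p,\nu}<\infty$. The denominator is always positive, as two nearby exact solutions show.

\subsection{An Equation That Encodes a Tree}

Take a rooted tree with fewer than $n$ vertices and all leaves at depth $T\ge1$. Write $d(e)$ for the depth of a vertex $e$. Fix $0<\Delta\le1$ and put $\eta=1/(10n)$.

\emph{Layout.}
Assign the vertices, in depth-first order, to the leftmost design points, and write $x_e$ for the point assigned to $e$. Give the root the interval $[a,b]$. Give every other vertex a closed interval $I_e$ that contains the design points of $e$ and its descendants in its interior, and no others.

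Flank each such $I_e$ by two short intervals, the \emph{ramps} of $e$, containing no design point. Choose these so that the intervals of the children of any vertex $e$, with their ramps, are disjoint and interior to $I_e$. In each leaf interval choose a point $t_e$ outside the design. These points form $X$.

\emph{The equation.}
Call a smooth function on $\R$ a \emph{chart} if its derivative lies between two positive constants. Let $\psi_0(\theta)=T\theta$. For $1\le d\le T$ choose a chart $\psi_d$ with
\[
|\psi_d|\le\eta\Delta\ \text{ on }[-2,d-\tfrac14],\qquad
|\psi_d-\Delta|\le\eta\Delta\ \text{ on }[d+\tfrac14,T+3].
\]
Let $c_0\in(0,1]$ be a lower bound for all $\psi_d'$, and put $\delta=c_0/\{10(b-a)\}$. Then choose charts $\chi_d$ whose derivative is $1$ outside $(d-0.6,d+0.6)$ and is very small on $[d-\frac12,d+\frac12]$.

Using smooth bump functions of $x$ with disjoint supports, form $\Psi(x,\cdot)$ as a convex combination of the identity and at most one of these charts. We require it to equal
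\begin{itemize}
\item $\psi_{d(e)}$ at $x_e$;
\item $\chi_{d(e)}$ on the middle third of each ramp of $e$, with the bump supported inside the ramp;
\item the identity on $X$.
\end{itemize}
Define $F$ by $F(x,\Psi(x,\theta))=\partial_x\Psi(x,\theta)$. It is smooth, and its derivative in the second argument, $\partial_x\partial_\theta\Psi/\partial_\theta\Psi$, is bounded.

Write $g(x)=\Psi(x,\theta(x))$. Then $g=\theta$ on $X$, and $g\in\G$ exactly when $\theta$ is absolutely continuous and $|\theta'|\le\delta/\partial_\theta\Psi$ almost everywhere. In particular $|\theta'|\le0.1/(b-a)$, unless $x$ is in a ramp of some depth $d$ and $|\theta-d|<0.6$. The ramps inside $I_e$ have depth greater than $d(e)$. Consequently
\begin{equation}\label{rigid}
\begin{gathered}
\min\{\theta,d(e)+0.4\}\text{ varies by at most $0.1$ on }I_e,\\
\max\{\theta,T+0.6\}\text{ varies by at most $0.1$ on }[a,b].
\end{gathered}
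\end{equation}

\emph{Curves from subtrees.}
Let $\tau$ be a subtree containing the root. Put $\theta(x)=d(e)+\frac12$, where $e$ is the deepest vertex of $\tau$ with $x\in I_e$. Modify this on the ramps of vertices of $\tau$, so that each unit change takes place linearly on the middle third. If the $\chi_d'$ were chosen small enough, this defines a curve $g_\tau\in\G$.

For every nonroot vertex,
\begin{equation}\label{means}
|g_\tau(x_e)-\Delta1\{e\in\tau\}|\le\eta\Delta.
\end{equation}
The values at the other design points do not depend on $\tau$. We have $g_\tau(t_e)=T+\frac12$ if the leaf $e$ is in $\tau$. We have $g_\tau(t_e)=\frac12$ if the path to $e$ meets $\tau$ only at the root.

\emph{A reduction for upper bounds.}
Call $g\in\G$ \emph{central} if $-2\le\theta\le T+3$ everywhere. For a central curve and a nonroot vertex put $b_e=1\{\theta(x_e)\ge d(e)+\frac14\}$. Then $b_e-\eta\le g(x_e)/\Delta\le1+\eta$.

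By \eqref{rigid}, $b_e=1$ implies $\theta>d(e)$ on $I_e$, and $b_e=0$ implies $\theta<d(e)+0.35$ on $I_e$. In the second case every child $e'$ has $b_{e'}=0$ and $g(x_{e'})/\Delta\le\eta$. So, along the path $e_0,\dots,e_T$ from the root to the leaf of $t\in X$, the sequence $b_{e_1},\dots,b_{e_T}$ consists of $N(t)$ ones followed by zeros, and $|N(t)-g(t)|\le3$.

\begin{lemma}\label{lem:central}
Let $\nu$ be a probability measure on $X$. Suppose statistics $\tilde N(t)$ satisfy $\int\E_g|\tilde N-N|^p\,d\nu\le C_p$ for all central $g$. Then $R_{p,\nu}\le C_p'$.
\end{lemma}

\begin{proof}
Dividing the root observation by $T$ gives $\hat s=\theta(x_{e_0})+Z$ with $Z\sim N(0,T^{-2})$. If $\hat s\notin[-1,T+2]$, estimate $g(t)$ by $\hat s$. Otherwise use $\tilde N(t)$ truncated to $[-2,T+3]$.

Suppose $|Z|\le\frac12$. By \eqref{rigid}, the error in the first case is at most $1$. In the second case $g$ is central, and the error is at most $|\tilde N-N|+3$.

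The total range of $\theta$ is at most $T+1$, so the error never exceeds $2T+5+|Z|$. Since $\Prob(|Z|>\frac12)\le2e^{-T^2/8}$, the event $|Z|>\frac12$ contributes at most $C_p$.
\end{proof}

\subsection{One Curve against Tailored Curves}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Use the complete $M$-ary tree, with
\[
\Delta^2=\frac1{8T},\qquad r=T^2,\qquad M=8T^5,\qquad\text{so that }r^2/M=\Delta^2.
\]
Take the largest $T$ with $2M^T\le n$. Then $T\ge c\,\ell(n)$. Let $\tau$ be a complete $r$-ary subtree of depth $T$, and let $\nu_\tau$ be uniform on the points $t_e$ of its leaves.

\emph{If $\nu_\tau$ is known, the risk is bounded.}
For a leaf of $\tau$ with path $e_0,\dots,e_T$, put
\[
\tilde N(t)=\frac1{r\Delta}\sum_{d=0}^{T-1}\ \sum_{e'\in\tau,\ e'\text{ a child of }e_d}y_{e'} .
\]
This is Gaussian with variance $T/(r\Delta^2)=8$. Let $g$ be central, and let $q_d$ be the fraction of children $e'$ of $e_d$ in $\tau$ with $b_{e'}=0$. The mean of the contribution from depth $d$ lies between $1-q_d-\eta$ and $1\{d\le N\}+\eta$. Since $T\eta\le1$,
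\[
N-Y-1\le\E_g\tilde N\le N+2,\qquad Y=\sum_{d<N}q_d.
\]
Draw $t$ from $\nu_\tau$, one step of its path at a time. The products $\prod_{d<k}b_{e_{d+1}}/(1-q_d)$, with $0/0=0$, form a nonnegative supermartingale starting at $1$. At $k=N$ the product is at least $e^Y$. The maximal inequality gives $\nu_\tau(Y\ge u)\le e^{-u}$. By Lemma \ref{lem:central}, $R_{p,\nu_\tau}\le C_p$ for every $\tau$.

\emph{If it is unknown, the error is of order $T$.}
Let $g_0$ be the curve of the subtree consisting of the root alone, and let $P_0$ be its data distribution. For $t\in X$, let $P_t$ be the mixture of the data distributions of $g_\tau$, with $\tau$ uniform among those containing the leaf of $t$. We claim that
\begin{equation}\label{tv}
\mathrm{TV}(P_t,P_0)\le\tfrac12 .
\end{equation}
First replace the means in \eqref{means} by $\Delta1\{e\in\tau\}$, and likewise for $g_0$. This changes each distribution by at most $\eta\sqrt n\le0.1$ in total variation. For the modified distributions,
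\[
1+\chi^2=\E\exp\{\Delta^2|\tau\cap\tau'|\}.
\]
Here $\tau,\tau'$ are independent subtrees through the given leaf, and the root is not counted.

At a common vertex, let $O$ be the number of common children not on the given path. It is hypergeometric, with $\E\binom Ok\le(r^2/M)^k/k!$. So $\E\gamma^O\le\exp\{(\gamma-1)\Delta^2\}$ for $\gamma\ge1$.

Consider a common vertex off the path with $h$ generations below it. Let $\gamma_h$ be the expectation of $\exp\{\Delta^2\cdot\text{number of vertices}\}$ for the common subtree rooted there. Then $\gamma_0=e^{\Delta^2}\le2$, and by induction
\[
\gamma_{h+1}\le e^{\Delta^2}e^{(\gamma_h-1)\Delta^2}\le e^{2\Delta^2}\le2.
\]
The path itself contributes $e^{T\Delta^2}$. The branches leaving each of its $T$ nonleaf vertices contribute at most $e^{\Delta^2}$. Hence $1+\chi^2\le e^{1/4}$, and the total variation between the modified distributions is less than $0.3$. This proves \eqref{tv}.

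Choose $\tau$ uniformly and then $t\sim\nu_\tau$. By symmetry $t$ is uniform on $X$, and given $t$ the subtree is uniform among those through its leaf. Thus
\[
\E_\tau\bigl[\E_{g_\tau}\|\tilde g-g_\tau\|_{1,\nu_\tau}+\E_{g_0}\|\tilde g-g_0\|_{1,\nu_\tau}\bigr]
\]
is the average over $t\in X$ of $\E_{P_t}|\tilde g(t)-T-\frac12|+\E_{P_0}|\tilde g(t)-\frac12|$. By \eqref{tv}, each of these terms is at least $T/2$. So some $\tau$ has $r_{p,\nu_\tau}(\tilde g)\ge T/4$ for every $p$.
\end{proof}

\subsection{Bands against Point Estimates}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Take $\Delta=1$, and let the tree consist of $B=\lceil8e^{6T}\rceil$ paths of length $T$ joined at the root. The largest $T$ with $1+BT<n$ satisfies $T\ge c\log n$. Let $\nu$ be uniform on $X$.

On each path let $\tilde N$ maximize $\sum_{d=1}^k(y_{e_d}-\frac12)$ over $0\le k\le T$. For central $g$, the summands have mean at least $0.4$ when $d\le N$, and at most $-0.4$ when $d\ge N+2$. Comparing the partial sum at $k$ with that at $N$ or $N+1$ gives $\Prob(|\tilde N-N|>j)\le Ce^{-cj}$. By Lemma \ref{lem:central}, $R_{p,\nu}\le C_p$.

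Now include each whole path in $\tau$ independently with probability $\frac12$. The inclusion indicators remain independent given the data. The two possible mean vectors on a path have squared distance at most $2T$. So, with probability at least $0.99$, the absolute log likelihood ratio for that path is at most $6T$. Call the path \emph{doubtful} in that case. Both values $\frac12$ and $T+\frac12$ at its leaf then have posterior probability at least $e^{-6T}/2$.

Let $V$ be the number of doubtful paths at whose leaf the band has width less than $T$. The posterior probability of coverage is at most $\exp(-Ve^{-6T}/2)$, which is at most $e^{-2}$ when $V\ge B/2$. Coverage $\frac12$ therefore forces $\Prob(V<B/2)\ge0.36$, so $\E V\le0.82B$.

The expected fraction of leaves with width at least $T$ is thus at least $0.99-0.82>\frac16$. Hence $\E_g\|W\|_{p,\nu}\ge T/6$ for some $g=g_\tau$ and all $p$.
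\end{proof}

\section{Discussion}

Ge and Braun observed that an approximate differential equation helps a kernel fit most when the design is sparse. Under model \eqref{model}, kernel scores shaped by the equation recover the available accuracy to within a factor $C_p\ell(m)$ in all $L^p$ losses with $p<\infty$, however nonlinear the equation and however irregular the design. Inside one gap, or in extrapolation beyond the last observation, the factor is a constant. Over many gaps, no method can avoid its growth for every equation.

The constants are not optimized, and we make no claim about numerical performance in small samples. The equations of Section 4 are constructed for the purpose and depend on $n$. They do not show that a growing factor is needed for any particular growth law. For uniform loss our guarantee is the factor $\log(2m/\alpha)$ of Theorem \ref{thm:band}, and we have not determined whether a single curve can do better there.

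We have taken $F$ and $\sigma$ as known. Uncertainty in a parameter of $F$ can be included in the tolerance, but that does not measure the gain from estimating the parameter. The proofs also rely on the ordering of solutions of a scalar equation, so systems and equations of higher order will need other ideas.

\end{document}
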